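# Envelope-Based Attack Detection and Leader Following without Graph Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines on which networks followers can track a trusted leader under attacks on agents and links by a *cooperative* law: a memoryless, one-hop, monotone rule that uses only relative values of one scalar. The graph is assumed known at design time. For every digraph and every family of attacks, we give a necessary and sufficient condition for such a law to exist. Given a bound on the initial errors and noise that is small relative to a prescribed envelope, each such law yields a detector with no false alarms in the transient or steady stage, and no attack in the family can push a normal agent out of the envelope. Against one Byzantine agent or one attacked link, three disjoint paths from the leader to each follower are necessary for any deterministic protocol. We show that they suffice, on every digraph, for the linear consensus protocol with almost any weights and saturated links. The saturation levels are the edge lengths of a Tutte drawing of the network. Against $F$ attacks in total on an undirected graph with $N$ followers, connectivity $O(F\log^2N)$ suffices for a different cooperative law. One-hop trimming rules can fail at connectivity about $N/2$.

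## I. Introduction

Multi-agent systems can be attacked on the communication layer, where transmitted values are altered, and on the agent layer, where a Byzantine agent sends arbitrary and possibly different values to its neighbors. A defense should expose such behavior and keep the normal agents on course.

The graph requirements of existing defenses fall into two categories. The first is connectivity. With relaying, connectivity $2F+1$ is the threshold for reliable communication against $F$ Byzantine agents [2]. Model-based observers reach the same threshold when each attacker sends one value to all its neighbors [3], [4]. The second is graph robustness, which is needed by memoryless one-hop rules of mean-subsequence-reduced (MSR) type [5]–[8]. The two are far apart: two cliques joined by a perfect matching have connectivity about $N/2$, yet MSR rules stall on them [6]. Multi-hop MSR rules close the gap by relaying values along paths [9], [10].

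Gao, Wang, Zhang, Zhao, Shi and Zuo [1] proposed tolerating deviations that stay inside a decreasing envelope. They combined this idea with watermarks and two-hop checks to treat both layers and both stages. Their envelope comes from the attack-free convergence rate. Under attack, however, tolerated deviations move normal agents, which may then cross the envelope themselves. This raises the question studied here: *on which networks can an envelope be enforced, and does tolerance remove the need for robustness?*

Bounded-influence rules have been studied through total variation [11], sign protocols [12] and clipping [13], [14]. Their guarantees rest on edge-cut or spectral conditions for undirected graphs. To our knowledge, none has been shown to tolerate a Byzantine agent on the basis of vertex connectivity alone.

The contributions are as follows.

1. **An exact criterion.** Theorem 2 characterizes the digraphs and attack families that admit a resilient cooperative law. Theorem 1 turns every such law into a detector for both stages, under bounds on the initial error and the noise.
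2. **The optimal graph condition for one attack.** On every digraph where any deterministic protocol tolerates one Byzantine agent or attacked link, saturated linear consensus does so too (Theorem 3). It also tolerates many attacks if they fall in separate zones that each meet this condition (Corollary 2).
3. **Hybrid attacks under connectivity alone.** On undirected graphs, connectivity $O(F\log^2N)$ suffices against $F$ attacks in total (Theorem 5). The form of the law matters: no level of connectivity guarantees that symmetric saturation tolerates two attacks (Proposition 3).

Theorem 3 uses Tutte's drawing [15] and its link with connectivity, due to Linial, Lovász and Wigderson [16] and, for digraphs, Cheriyan and Reif [17]. The new step is to use its edge lengths as saturation levels. Theorem 5 uses a packing theorem from [18].

Section II gives the model, Section III the results, and Section IV a platooning example. Section V concludes.

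## II. Preliminaries

### A. Notations and Graph Theory

Let $\mathcal G=(\mathbb V,\mathbb E)$ be a digraph with leader $0$ and followers $1,\dots,N$. Link $(j,i)$ carries data from its tail $j$ to $i$. In an undirected graph, links come in opposite pairs. Links into the leader are disregarded.

The *split graph* is obtained by replacing the leader with one *terminal* for each of its outgoing links. We write $\operatorname{sat}_d(t)=\max\{-d,\min\{t,d\}\}$. Vector inequalities are componentwise, and adding a scalar to a vector adds it to every entry.

### B. System Description

As in [1], the agents obey $x_i(k+1)=Ax_i(k)+Bu_i(k)$, with $(A,B)$ in controllable canonical form of dimension $n$. Put $K_2=[b_1,\dots,b_{n-1},1]$ and $K_1=K_2(I-A)$.

**Assumption 1.** Every follower is reachable from the leader, and the roots of $z^{n-1}+b_{n-1}z^{n-2}+\dots+b_1$ lie inside the unit circle.

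Take $u_i=K_1x_i+v_i$ with $v_0=0$, and let $s_i=K_2x_i$. Since $K_2B=1$,
$$s_i(k+1)=s_i(k)+v_i(k),$$
and $s_0$ is constant. The error $x_i-x_0$ is the response to $e_i=s_i-s_0$ of a stable filter with the above characteristic polynomial. It therefore suffices to control $e_i$.

An *attack* $\alpha=(V_\alpha,E_\alpha)$ consists of a set $V_\alpha$ of Byzantine followers and a set $E_\alpha$ of attacked links that contains all their outgoing links. The other followers are *normal*. On an unattacked link, $i$ receives $y_{ij}=s_j+w_{ij}$, where $w_{ij}$ is noise. On an attacked link, $y_{ij}(k)$ is arbitrary.

**Assumption 2.** The leader is trusted. The attack is unknown, fixed in time, and belongs to a family $\mathcal A$. The graph and $\mathcal A$ are known at design time.

Let $\mathcal A_F$ be the family of attacks whose attacked links have at most $F$ distinct tails in the split graph. Any $L$ Byzantine agents and $P$ further attacked links form an attack in $\mathcal A_{L+P}$. The $(L,P)$-local model of [1] is another possible family.

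**Definition 1.** A protocol is *resilient* to $\mathcal A$ if there is an $R$ such that, without noise, $\limsup_k|e_i(k)|\le R$ for every normal follower. This must hold for all attacks in $\mathcal A$, attack signals, leader values and initial states.

**Definition 2.** A *cooperative law* consists of maps $G_i(s,y)$ that are nondecreasing in every argument and satisfy $G_i(s+c,y+c)=G_i(s,y)+c$. At scale $\tau(k)>0$ it is run as
$$s_i(k+1)=\tau(k)\,G_i\big(s_i(k)/\tau(k),\;y_i(k)/\tau(k)\big),\tag{1}$$
where $y_i=(y_{ij})_j$. Resilience of the law refers to $\tau\equiv1$.

The input $v_i$ then depends only on the differences $y_{ij}-s_i$. Linear consensus, saturated linear consensus, medians and trimmed means are all cooperative.

The next lemma is the standard indistinguishability argument [2].

**Lemma 1.** Suppose that $i$ is normal under both $\alpha,\beta\in\mathcal A$, and that deleting $E_\alpha\cup E_\beta$ disconnects $i$ from the leader. Then no deterministic protocol is resilient to $\mathcal A$.

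*Proof.* Let $S$ be the set of disconnected agents. Consider one run with attack $\alpha$ and $s_0=0$, and one with attack $\beta$ and $s_0=2R+1$. All followers compute as prescribed, from the same initial states in both runs. Every link entering $S$ is attacked in some run, and there the attacker copies what the link carries in the other run. Then $S$ behaves identically in both runs, so $i$ fails in one of them. ∎

## III. Main Results

### A. Envelope Detector and Exact Resilience Criterion

**Definition 3.** A *certificate* of a cooperative law for attack $\alpha$ consists of $\gamma>0$ and real numbers $\phi(j),\psi(j)$, given for the leader and the normal followers, with $\phi(0)=\psi(0)=0$. Every normal follower $i$ must satisfy
$$y_j\le\phi(j)\ \text{ for all }(j,i)\notin E_\alpha\quad\Longrightarrow\quad G_i(\phi(i),y)\le\phi(i)-\gamma,\tag{2}$$
$$y_j\ge-\psi(j)\ \text{ for all }(j,i)\notin E_\alpha\quad\Longrightarrow\quad G_i(-\psi(i),y)\ge-\psi(i)+\gamma.\tag{3}$$

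Adding one positive constant to the values at all followers preserves (2) and (3). The family $\mathcal A$ is finite. Hence, if every attack has a certificate, we may assume a common $\gamma\le1$ and a common $\Phi$ with $1\le\phi(i),\psi(i)\le\Phi$ at all normal followers. Besides its law, an agent needs only $\Phi$ and $\tau(k)$.

**Algorithm 1 (envelope detector).** At time $k$, follower $i$ does the following.

1. Flag link $(j,i)$ if $|y_{ij}(k)-s_i(k)|>(2\Phi+1)\tau(k)$.
2. Replace $y_{ij}(k)$ by $s_i(k)$ on every link flagged so far.
3. Update by (1).

**Theorem 1.** Let a cooperative law have a certificate for every attack in $\mathcal A$. Suppose that
$$1-\frac{\gamma}{3\Phi}\le\frac{\tau(k+1)}{\tau(k)}\le1,\qquad |w_{ij}(k)|\le\frac{\gamma\tau(k)}3 .\tag{4}$$
If $|e_i(0)|\le\tau(0)$ for all normal followers, then under Algorithm 1, for every attack in $\mathcal A$ and every $k\ge0$:

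1. $|e_i(k)|\le\Phi\tau(k)$ for every normal follower $i$;
2. no normal follower flags an unattacked link;
3. a normal follower flags every link with $|y_{ij}(k)-s_0|>(3\Phi+1)\tau(k)$.

For arbitrary initial states and with flagging switched off, statement 1 holds once $\sum_{t<k}\tau(t)\ge3\max_i|e_i(0)|/\gamma$. In particular, the law is resilient.

*Proof.* Write $\tau=\tau(k)$. Suppose that $e_j(k)\le\tau\phi(j)+c$ for all normal followers, with $c\ge0$, and that no unattacked link has been flagged. On every unattacked link,
$$y_{ij}-s_0\le\tau\phi(j)+c+\gamma\tau/3.$$
Monotonicity, translation invariance and (2) give the first inequality below, and (4) gives the second:
$$e_i(k+1)\le\tau(\phi(i)-\gamma)+c+\frac{\gamma\tau}3\le\tau(k+1)\phi(i)+c-\frac{\gamma\tau}3 .$$
Thus $c$ can be replaced by $\max\{0,c-\gamma\tau/3\}$. The lower bound follows from (3) in the same way. This proves the claim for arbitrary initial states.

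If $|e_i(0)|\le\tau(0)$, we can start with $c=0$. While $c=0$, an unattacked link has $|y_{ij}-s_i|\le2\Phi\tau+\tau/3$ and is not flagged. Induction gives statements 1 and 2. Statement 3 follows from statement 1. ∎

Without noise, (4) permits exponential convergence. With noise bounded by $\bar w$, the scale can decrease to the offset $3\bar w/\gamma$. The Gaussian noise of [1] can be handled by adding an averaging filter.

**Corollary 1.** Keep the certificates and the initial bound of Theorem 1. Let the $w_{ij}(k)$ be independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$, and let $\varepsilon\in(0,1)$. Put $\tau_r=\tau(0)(1-\gamma/(3\Phi))^r$. Divide time into blocks $r=0,1,\dots$ of lengths
$$n_r=\Big\lceil\frac{18\sigma^2}{\gamma^2\tau_r^2}\ln\frac{4|\mathbb E|(r+1)^2}{\varepsilon}\Big\rceil .$$
Within block $r$, let each follower hold $s_i$, average what it receives on each link, and apply Algorithm 1 once at the end with scale $\tau_r$. With probability at least $1-\varepsilon$, no false alarm ever occurs and $|e_i(k)|=O(\sqrt{\log\log k/k})$ for all normal followers.

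*Proof.* On a given link, the averaged noise exceeds $\gamma\tau_r/3$ in modulus with probability at most $\varepsilon/(2|\mathbb E|(r+1)^2)$. These probabilities sum to less than $\varepsilon$. Outside these events, Theorem 1 applies to the sequence of blocks. A time $k$ in block $r$ satisfies $k=O(\tau_r^{-2}\log(r+2))$ and $r=O(\log k)$, which gives the rate. ∎

Certificates are also necessary. The construction below is a standard device for monotone, additively homogeneous maps; compare [19].

**Lemma 2.** A resilient cooperative law has a certificate for every attack in $\mathcal A$.

*Proof.* Fix $\alpha$ and $s_0=0$. For a vector $\xi$ indexed by the normal followers, put $\xi_0=0$ and
$$\mathcal T_i(\xi)=\sup\{G_i(\xi_i,y): y_j=\xi_j\text{ for }(j,i)\notin E_\alpha\}.$$
Each $G_i$ is 1-Lipschitz in the maximum norm. If $\mathcal T_i$ were infinite at one point, it would be infinite everywhere, and the attacker could make $s_i$ unbounded. So $\mathcal T$ is finite. It is monotone, and $\mathcal T(\xi+c)\le\mathcal T(\xi)+c$ for $c\ge0$.

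The attacker can attain all these suprema at step $k$ to within $2^{-k-1}$. It then achieves $s(k)\ge\mathcal T^k(s(0))-1$, so $\limsup_k\mathcal T^k(\xi)\le R+1$ for every $\xi$. Let all entries of $\xi$ equal $R+3$, and choose $m\ge1$ with $\mathcal T^m(\xi)\le\xi-1$. Define
$$\phi=\min_{0\le t<m}\big(\mathcal T^t(\xi)+t/m\big).$$
Then
$$\mathcal T(\phi)\le\min_{1\le t\le m}\big(\mathcal T^t(\xi)+t/m\big)-1/m\le\phi-1/m,$$
which is (2). Reversing signs gives (3). ∎

We can now remove the law from the problem.

**Theorem 2.** A cooperative law resilient to $\mathcal A$ exists if and only if there are real functions $\phi_\alpha,\psi_\alpha$ for $\alpha\in\mathcal A$ with the following properties. They are defined on the leader and the followers normal under $\alpha$, and they vanish at the leader. For all $\alpha,\beta\in\mathcal A$ and every follower $i$ normal under both, some link $(j,i)\notin E_\alpha\cup E_\beta$ satisfies
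$$\phi_\alpha(j)+\psi_\beta(j)<\phi_\alpha(i)+\psi_\beta(i).\tag{5}$$

*Proof.* *Necessity.* Take the certificates from Lemma 2. Suppose that (5) fails for $\alpha,\beta,i$, and put $c=\phi_\alpha(i)+\psi_\beta(i)$. Choose $y_j=\phi_\alpha(j)$ on links outside $E_\alpha$, and $y_j=c-\psi_\beta(j)$ on links in $E_\alpha\setminus E_\beta$. The other entries are arbitrary.

By (2), $G_i(\phi_\alpha(i),y)<\phi_\alpha(i)$. Since (5) fails, $y_j-c\ge-\psi_\beta(j)$ on every link outside $E_\beta$. By (3),
$$G_i(\phi_\alpha(i),y)=c+G_i(-\psi_\beta(i),y-c)>c-\psi_\beta(i)=\phi_\alpha(i),$$
a contradiction.

*Sufficiency.* Choose $\gamma>0$ so that (5) always holds with margin $2\gamma$. With $\alpha,\beta$ ranging over the attacks under which $i$ is normal, define
$$U_i(y)=\min_\alpha\Big[\phi_\alpha(i)+\max_{(j,i)\notin E_\alpha}\big(y_j-\phi_\alpha(j)\big)\Big],$$
$$D_i(y)=\max_\beta\Big[-\psi_\beta(i)+\min_{(j,i)\notin E_\beta}\big(y_j+\psi_\beta(j)\big)\Big].$$
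Evaluating both brackets at the link given by (5) shows that $U_i\ge D_i+2\gamma$. The law $G_i=(U_i+D_i)/2$ is cooperative and satisfies $D_i+\gamma\le G_i\le U_i-\gamma$. The hypothesis of (2) gives $U_i\le\phi_\alpha(i)$, and that of (3) gives $D_i\ge-\psi_\alpha(i)$. So every attack has a certificate, and Theorem 1 applies. ∎

Lemma 1 requires a surviving path for each pair of attacks. Theorem 2 requires that such paths be found by descending a sum of two potentials, each depending on only one attack. The second requirement is strictly stronger.

**Proposition 1.** There are a digraph and a family of four attacks that admit a resilient protocol but no resilient cooperative law.

*Proof.* Followers $a_1,\dots,a_4,b_1,\dots,b_4$ listen to the leader. Follower $u$ listens to the $a$'s and to $v$. Follower $v$ listens to the $b$'s and to $u$. Attacks $1,2,3,4$ have the Byzantine sets
$$\{a_1,a_2,b_1,b_2\},\quad\{a_3,a_4,b_1,b_3\},\quad\{a_1,a_3,b_2,b_4\},\quad\{a_2,a_4,b_3,b_4\}.$$
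No two of these sets cover all eight agents. If $u$ and $v$ relay their inputs to each other, only one leader value is therefore consistent with the data.

The pairs $(1,2)$ and $(3,4)$ cover the $a$'s. Adding their inequalities (5) at $u$ shows that $\phi_1+\phi_3+\psi_2+\psi_4$ is larger at $u$ than at $v$. The pairs $(1,4)$ and $(3,2)$ cover the $b$'s and give the reverse inequality. ∎

In the rest of the paper we construct explicit laws. In each case $\psi=\phi$ works by the same argument with signs reversed, so only (2) is checked.

### B. Strategy for Attacks on the Communication Layer

For link attacks on undirected graphs, equal saturation levels are enough. The cut argument is close to those in [11], [12].

**Proposition 2.** Let $\mathcal G$ be undirected with maximum degree $\Delta$, and let $0<a\le1/\Delta$. The law
$$G_i(s,y)=s+a\sum_j\operatorname{sat}_1(y_j-s)$$
is resilient to $P$ attacked links if $\mathcal G$ is $(2P+1)$-edge-connected. Otherwise no deterministic protocol is.

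*Proof.* The last claim follows from Lemma 1. For the first, regard both directions of the affected edges as attacked, and let $q_i$ count these edges at follower $i$.

Let $S$ be a nonempty set of followers with $r$ attacked boundary edges. Then $\sum_{i\in S}q_i\le2P-r$, while $S$ has at least $2P+1-r$ unattacked boundary edges. Take any $\xi$ with $\xi_0=0$. Integrating over the level sets of $|\xi|$ gives
$$\sum_{\{i,j\}\text{ unattacked}}|\xi_i-\xi_j|\ge\sum_{i\ge1}(q_i+1/N)|\xi_i|.$$
Let $H(t)=\int_0^t\operatorname{sat}_1$, so that $H(t)\ge|t|-1/2$. The function
$$\sum_{\{i,j\}\text{ unattacked}}H(\xi_i-\xi_j)-\sum_{i\ge1}\Big(q_i+\frac1{2N}\Big)\xi_i$$
is then coercive. At a minimizer $\phi$, the sum of $\operatorname{sat}_1(\phi(j)-\phi(i))$ over the unattacked links into $i$ equals $-q_i-1/(2N)$. The attacked links contribute at most $q_i$. Hence (2) holds with $\gamma=a/(2N)$. ∎

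### C. Strategy for Attacks on the Agent Layer

A Byzantine agent controls all its outgoing links, however many there are. We choose the saturation levels geometrically to compensate.

Work in the split graph. Take weights $a_{ij}>0$ on the links, with $\sum_ja_{ij}\le1$. Place the terminals at points of $\mathbb R^2$, no three collinear. Define the positions of the followers by
$$\sum_ja_{ij}(p_j-p_i)=0.\tag{6}$$
By Assumption 1, this system has a unique solution, the *Tutte drawing*. It is computed once, offline. Put $d_{ij}=\|p_i-p_j\|$, the Euclidean length of the link, and consider
$$G_i(s,y)=s+\sum_ja_{ij}\operatorname{sat}_{d_{ij}}(y_j-s).\tag{7}$$
This law is cooperative. When no link saturates, it is the usual linear protocol.

The next lemma is the part of [16], [17] that we need.

**Lemma 3.** Suppose that the leader has three internally disjoint paths to every follower. Then, for almost all weights, the in-neighbors of each follower are not collinear in the drawing.

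*Proof.* Fix $i$. Its three paths give vertex-disjoint paths from three terminals to three in-neighbors $j_1,j_2,j_3$ of $i$. Extend them to a spanning forest rooted at the terminals. Give the forest links weight $1$ and all other links weight $0$.

For these weights, (6) is nonsingular and places every vertex at its root. Hence $\det(p_{j_2}-p_{j_1},\,p_{j_3}-p_{j_1})$ is a rational function of the weights that is not identically zero. It vanishes only on a null set. Take the union of these sets over $i$. ∎

**Theorem 3.** For a digraph satisfying Assumption 1, the following are equivalent.

- (a) Some deterministic protocol is resilient to $\mathcal A_1$.
- (b) The leader has three internally disjoint paths to every follower.
- (c) For almost all weights, the law (7) is resilient to $\mathcal A_1$.

*Proof.* Clearly (c) implies (a). If (b) fails at $i$, Menger's theorem gives at most two vertices of the split graph, other than $i$, that separate $i$ from the terminals. The outgoing links of each form an attack in $\mathcal A_1$. By Lemma 1, (a) fails.

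Assume (b), and take weights as in Lemma 3. Let all attacked links leave the vertex $z$ of the split graph. For every vertex $j$, put
$$\omega(j)=C-\|p_j-p_z\|,$$
with $C$ so large that $\omega\ge1$. Let $\phi=\omega$ on the normal followers. Fix a normal follower $i$, and let $y$ satisfy the hypothesis of (2). We claim that every in-neighbor $j$ satisfies
$$\operatorname{sat}_{d_{ij}}(y_j-\omega(i))\le\omega(j)-\omega(i).\tag{8}$$

If $j\ne z$, then $y_j\le\omega(j)$; for a terminal this holds because $y_j\le0$. The triangle inequality gives $|\omega(j)-\omega(i)|\le d_{ij}$, and (8) follows.

If $j=z$, the right side of (8) equals $d_{iz}$. So (8) holds whatever the attacker sends.

Summing (8) with the weights gives
$$G_i(\phi(i),y)-\phi(i)\le\sum_ja_{ij}\big(\|p_i-p_z\|-\|p_j-p_z\|\big).\tag{9}$$
By (6), $p_i-p_z$ is the weighted mean of the vectors $p_j-p_z$. The right side of (9) is therefore nonpositive. It is zero only if all these vectors lie on one ray, which Lemma 3 excludes.

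There are finitely many pairs $(i,z)$, so (2) holds with a common $\gamma>0$. Theorem 1 gives (c). ∎

**Remark 1.** The proof shows why edge lengths are the right levels. The largest push that $z$ can exert is exactly the push it would exert as a normal agent at the apex of the cone $\omega$. One set of levels has this property for every possible $z$.

The same law tolerates many attacks if they are spread out.

**Corollary 2.** Partition the followers into zones $H_1,\dots,H_q$, and ignore links from later zones to earlier ones. The *inputs* of a zone are the terminals and earlier followers that have a link into it. Suppose that every follower is the end of three paths that start at distinct inputs of its zone, continue inside the zone, and meet only at that follower.

Draw each zone separately, with its inputs as terminals. For almost all weights, (7) is resilient to all attacks in which, for each zone, the attacked links ending in that zone have a common tail in the split graph.

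*Proof.* Apply the preceding proof to the zones in order. Use the common tail as $z$, or any vertex of the zone if there is no attacked link. Choose $C$ so large that $\omega$ dominates the values of $\phi$ already assigned to the inputs. ∎

With one follower per zone, this is the familiar condition that each follower has three earlier in-neighbors, at most one of them attacked [8]. Theorem 3 is the case of a single zone.

### D. Strategy for Hybrid Attacks

The saturation laws above do not simply combine. Call a cooperative law a *symmetric saturation law* if
$$G_i(s,y)=s+\sum_j\sigma_{ij}(y_j-s),$$
where the $\sigma_{ij}=\sigma_{ji}$ are odd, nondecreasing and bounded.

**Proposition 3.** For every $\kappa\ge3$ there is a $\kappa$-connected undirected graph on which no symmetric saturation law is resilient to $\mathcal A_2$.

*Proof.* Take a complete $\kappa$-ary tree of depth $\ell=\lceil(\kappa/2)\ln\kappa\rceil$ rooted at the leader. Join every leaf to the same $\kappa$ new vertices, called hubs, and regard the hubs as its children.

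After deleting fewer than $\kappa$ vertices, the surviving leaves and hubs lie in one component. Every other surviving vertex has an intact child subtree. So the graph is $\kappa$-connected.

Suppose the law is resilient, and use Lemma 2. Give each edge the weight $\sup\sigma_{ij}$. Let $W_t$ be the total weight between depths $t-1$ and $t$, with the hubs at depth $\ell+1$.

For a follower $i$ in the tree, attack the links from its parent and its heaviest child. Letting the attacked values tend to infinity in (2) shows that these two edges weigh less than the other edges at $i$ together. So the parent edge weighs less than $1-2/\kappa$ times the total weight to the children. Summing over each depth gives
$$W_1<(1-2/\kappa)^\ell\,W_{\ell+1}\le W_{\ell+1}/\kappa.$$

Now make the heaviest hub Byzantine. Sum (2) over the normal followers, with $y_j=\phi(j)$ on unattacked links and the attacked values tending to infinity. Terms between normal followers cancel. This gives $W_{\ell+1}/\kappa<W_1$, a contradiction. ∎

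The remedy is to center the clipping interval at a local median. In the split graph, give each follower $i$ two probability vectors $(a_{ij})_j$ and $(\mu_{ij})_j$ on its in-neighbors. Zero entries are allowed.

The *backward walk* moves from $i$ to $j$ with probability $a_{ij}$ and stops at a terminal. Assume that it stops almost surely. Let $T(j)$ be its expected duration from $j$, and let $\bar T=\max_jT(j)$. Let $h(j,z)$ be the probability that the walk from $j$ is ever at $z$, counting the start. Define the *exposure*
$$\eta=\max_{i,z}\sum_j\mu_{ij}\,h(j,z).$$
For given weights, it is computed by solving linear systems.

Let $m_i(y)$ be the lower $\mu_i$-weighted median of $y$, and set
$$G_i(s,y)=m_i(y)+\sum_ja_{ij}\operatorname{sat}_{3\bar T}\big(y_j-m_i(y)\big).\tag{10}$$
This is the weighted mean of the values $y_j$ projected onto $[m_i-3\bar T,\,m_i+3\bar T]$. Each projection is nondecreasing in $y_j$ and in $m_i$, so the law is cooperative.

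**Theorem 4.** On any digraph, if $F\eta<1/6$, then (10) has a certificate for every attack in $\mathcal A_F$, with $\gamma=1$ and $\Phi=7\bar T$.

*Proof.* Let $Z$ be the set of tails of attacked links, so $|Z|\le F$. Let $h_Z(j)$ be the probability that the walk from $j$ meets $Z$, and put
$$\phi(j)=6\bar T\,h_Z(j)+T(j).$$
This is zero at terminals outside $Z$ and lies in $[1,7\bar T]$ at followers.

Fix a normal follower $i$, and let $y$ satisfy the hypothesis of (2). A union bound gives $\sum_j\mu_{ij}h_Z(j)\le F\eta<1/6$. By Markov's inequality, more than half of the weight $\mu_i$ lies on neighbors with $h_Z(j)\le1/3$. These neighbors are outside $Z$ and satisfy $y_j\le\phi(j)\le3\bar T$. Hence $m_i\le3\bar T$.

The projection interval thus has lower end at most $0$ and upper end at most $6\bar T$. For $j\notin Z$, the projected value is at most $\max\{y_j,0\}\le\phi(j)$. For $j\in Z$, it is at most $6\bar T\le\phi(j)$.

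If $i\notin Z$, conditioning on the first step of the walk gives
$$G_i\le\sum_ja_{ij}\phi(j)=\phi(i)-1.$$
If $i\in Z$, then $G_i\le6\bar T\le\phi(i)-1$. ∎

A *connected dominating set* is a connected vertex set that contains or is adjacent to every vertex. Censor-Hillel, Ghaffari, Giakkoupis, Haeupler and Kuhn [18] proved that every $\kappa$-connected graph on $\nu$ vertices has $\Omega(\kappa/\log^2\nu)$ pairwise disjoint connected dominating sets.

**Theorem 5.** There is an absolute constant $C_0$ with the following property. Let $F\ge1$, and let $\mathcal G$ be undirected with vertex connectivity at least $C_0F\log^2(N+1)$. Then the weights in (10) can be chosen so that the law is resilient to $\mathcal A_F$. Without noise, and if $|e_i(0)|\le\tau(0)$ for all normal followers, Algorithm 1 with $\tau(k)=\tau(0)(1-1/(21N))^k$ raises no false alarm and ensures
$$|e_i(k)|\le7N\tau(k)$$
for all normal followers and all $k$.

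*Proof.* By [18], there are $6F+2$ disjoint connected dominating sets. Keep $6F+1$ of them that avoid the leader, and add all remaining followers to one of these. The resulting classes partition the followers and are still connected and dominating.

Each class contains a neighbor of the leader. Choose a tree rooted at the leader that spans the class, and let $a_{ij}=1$ when $j$ is the parent of $i$. Assign each terminal to the class of the follower it feeds. Let $\mu_i$ be uniform on the parent of $i$ and one neighbor of $i$ from each other class.

The backward walk never leaves its class and takes at most $N$ steps. Hence $\eta\le1/(6F+1)$ and $\bar T\le N$. Apply Theorems 4 and 1. ∎

**Remark 2.** By Lemma 1 and Menger's theorem, resilience to $\mathcal A_F$ requires $2F+1$ disjoint paths from the leader to every follower. The connectivity in Theorem 5 is within a factor $O(\log^2N)$ of this number.

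There is no conflict with the necessity results of [7]. Those require every update to stay within the range of the normal values, whereas our laws may leave that range by an amount controlled by the envelope. Some tolerance is unavoidable. If an agent stays put whenever all its inputs but one equal its own state, then a clique whose members each have one outside neighbor never leaves an initial agreement.

**Remark 3.** A flag shows that a link or its sender is attacked, but not which. No test can always tell them apart here, because a Byzantine agent may lie to just one neighbor.

## IV. Platooning Example

Arrange $3q$ vehicles in $q$ rows of three. Each vehicle listens to the other two in its row and to the one directly ahead. The first row listens to the leader. After subtracting the desired spacings, we use the model of Section II.

Every follower has three in-neighbors. An MSR rule with $F=1$ never moves a row whose members agree, even without an attack. No link between consecutive rows has a parallel two-hop path, so the two-hop condition of [1] also fails.

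Take the rows as zones, with all weights $1/3$. Identify $\mathbb R^2$ with $\mathbb C$ and let $\zeta=e^{2\pi\mathrm i/3}$. Placing the inputs at $4,4\zeta,4\zeta^2$ puts the row at $1,\zeta,\zeta^2$. The in-neighbors of each vehicle are not collinear, and (7) becomes
$$v_i=\tfrac13\Big[\operatorname{sat}_{3\tau}(y_{\rm ahead}-s_i)+\operatorname{sat}_{\sqrt3\tau}(y_{\rm side,1}-s_i)+\operatorname{sat}_{\sqrt3\tau}(y_{\rm side,2}-s_i)\Big].$$

The smallest margin in (9) occurs when $z$ is the input directly ahead of $i$. It equals
$$\gamma=(2\sqrt{21}-9)/3\approx0.055.$$
The drawing has diameter $4\sqrt3<7$, so we can take $C=7t$ in row $t$, which gives $\Phi=7q$.

By Corollary 2 and Theorem 1, this platoon tolerates one Byzantine vehicle in every second row. Under the noise and initial-error bounds of Theorem 1, $|e_i(k)|\le7q\,\tau(k)$ at all times and no unattacked link is flagged.

## V. Conclusion

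Tolerating deviations inside an envelope removes the need for graph robustness in one-hop leader following on a known network. The networks that admit a resilient cooperative law are exactly those satisfying (5). For one attack on a digraph, saturated linear consensus attains the graph condition necessary for any deterministic protocol. For $F$ attacks on an undirected graph, connectivity $O(F\log^2N)$ suffices.

Two questions remain open. We do not know whether $2F+1$ disjoint paths imply (5) for $\mathcal A_F$ when $F\ge2$, or whether any number of paths independent of $N$ does. We also prove no polynomial lower bound on the margin $\gamma$ in Theorem 3, which governs the convergence rate and the admissible noise.

## References

[1] J. Gao, Y. Wang, W. Zhang, R. Zhao, Y. Shi, and Z. Zuo, "A unified attack detection strategy for multi-agent systems over transient and steady stages," arXiv:2501.03496, 2025.

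[2] D. Dolev, "The Byzantine generals strike again," *J. Algorithms*, 1982.

[3] S. Sundaram and C. N. Hadjicostis, "Distributed function calculation via linear iterative strategies in the presence of malicious agents," *IEEE Trans. Autom. Control*, 2011.

[4] F. Pasqualetti, A. Bicchi, and F. Bullo, "Consensus computation in unreliable networks: A system theoretic approach," *IEEE Trans. Autom. Control*, 2012.

[5] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, 2013.

[6] H. Zhang and S. Sundaram, "Robustness of information diffusion algorithms to locally bounded adversaries," arXiv:1110.3843, 2011.

[7] N. H. Vaidya, L. Tseng, and G. Liang, "Iterative approximate Byzantine consensus in arbitrary directed graphs," arXiv:1201.4183, 2012.

[8] J. Usevitch and D. Panagou, "Resilient leader-follower consensus to arbitrary reference values," arXiv:1802.09654, 2018.

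[9] L. Su and N. H. Vaidya, "Reaching approximate Byzantine consensus with multi-hop communication," arXiv:1411.5282, 2014.

[10] L. Yuan and H. Ishii, "Reaching resilient leader-follower consensus in time-varying networks via multi-hop relays," arXiv:2411.09954, 2024.

[11] W. Ben-Ameur, P. Bianchi, and J. Jakubowicz, "Robust consensus in distributed networks using total variation," arXiv:1309.7264, 2013.

[12] M. Franceschelli, A. Giua, and A. Pisano, "Finite-time consensus on the median value with robustness properties," *IEEE Trans. Autom. Control*, 2017.

[13] L. He, S. P. Karimireddy, and M. Jaggi, "Byzantine-robust decentralized learning via ClippedGossip," arXiv:2202.01545, 2022.

[14] R. Gaucher, A. Dieuleveut, and H. Hendrikx, "Unified breakdown analysis for Byzantine robust gossip," *Proc. ICML*, 2025.

[15] W. T. Tutte, "How to draw a graph," *Proc. London Math. Soc.*, 1963.

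[16] N. Linial, L. Lovász, and A. Wigderson, "Rubber bands, convex embeddings and graph connectivity," *Combinatorica*, 1988.

[17] J. Cheriyan and J. H. Reif, "Directed s–t numberings, rubber bands, and testing digraph k-vertex connectivity," *Combinatorica*, 1994.

[18] K. Censor-Hillel, M. Ghaffari, G. Giakkoupis, B. Haeupler, and F. Kuhn, "Tight bounds on vertex connectivity under sampling," *ACM Trans. Algorithms*, vol. 13, no. 2, 2017.

[19] S. Gaubert and J. Gunawardena, "The Perron–Frobenius theorem for homogeneous, monotone functions," *Trans. Amer. Math. Soc.*, 2004.
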